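# Pairwise Stable Marriage with Ideal Lotteries Can Be Strategy Proof for Both Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people are paired again and again, a person's favorite outcome may be a lottery over partners. We study matching problems in which every agent has such an ideal lottery and ranks lotteries by their $\ell^1$ distance from it. The feasible pairs are publicly known. For the marriage problem, and for every bipartite market, we give mechanisms that are pairwise stable, anonymous, and strategy proof for all agents on both sides, and that minimize the sum of the distances. They extend the uniform rule for dividing chances of Ramezanian (2024).

We then show that having two sides is essential. With six or more roommates, no strategy proof mechanism minimizes the sum of the distances. Among markets where each agent has a twin with the same feasible partners, such a mechanism exists exactly for the bipartite ones. For Pareto efficiency, we consider mechanisms that are individually rational, consistent, and frugal (no pair is matched more often than both members want). With five or more roommates, none of these is strategy proof, efficient and anonymous, whereas one of our marriage mechanisms is.

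**MSC2020 Subject Classification:** 91B68, 91B03, 91B32

**Keywords:** Marriage Problem, Roommate Problem, Ideal Lotteries, Stability, Strategy Proofness.

## 1 Introduction

Suppose a software firm forms new pairs of programmers every morning, one senior with one junior. Over many mornings, a programmer cares about how often he works with each colleague and how often he works alone. With seniors $1,2$ and juniors $a,b$, the ideal frequencies might be

$$c_1=(a:1),\qquad c_2=(a:0.6,\ b:0.4),$$
$$c_a=(1:0.2,\ 2:0.8),\qquad c_b=(1:0.7,\ 2:0.1,\ \text{alone}:0.2).$$

The manager must choose one frequency for each pair, although its members may disagree about it. Two programmers who both want to meet more often can abandon the schedule, and anyone can misstate his wishes.

Matching with "ideal lotteries" was introduced by Ramezanian, 2024 [12], for assigning objects to agents. His URC mechanisms adapt the uniform rule (Sprumont, 1991 [16]) and are strategy proof, efficient and envy free. Kawase, Suksompong, Sumita, and Yokoi, 2026 [11], give two further mechanisms with these properties, based on water filling and on quadratic programming, and answer three of his questions about the one-sided model. In that model the objects have no preferences, so stability is not an issue. Ramezanian proposed the marriage problem and the roommate problem as further work, and they are our subject.

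In "two-sided matching" (Gale and Shapley, 1962 [9]), the basic obstacle is the theorem of Roth, 1982 [13]: with strict rankings, no stable mechanism is strategy proof for both sides. Positive results on two-sided incentives are known when preferences are dichotomous (e.g., Bogomolnaia and Moulin, 2004 [6], and, with one dichotomous side, Aziz, Islam, and Pápai, 2025 [4]). They are also known when each agent cares only about his total quantity (e.g., Bochet, İlkılıç, Moulin, and Sethuraman, 2012 [5], Chandramouli and Sethuraman, 2013 [7]). With ideal lotteries, agents on both sides care about the whole vector of chances, and their preferences are not linear in it. For nonlinear preferences, Alkan and Gale, 2003 [3], and Imamura and Kawase, 2026 [10], study the existence and structure of stable fractional matchings.

Our main result (Theorem 3.4) is that the conflict found by Roth disappears for ideal lotteries under the $\ell^1$ distance. We introduce **Two-sided Uniform Rule (TUR) mechanisms**, which work in two phases. In phase 1, the chance of each pair is kept between the ideals of its two members, and everyone is left single at least as often as he asks. Within these limits we match as much as possible, and as evenly as possible. In phase 2, the remaining spare time may be matched in any way. Every TUR mechanism is pairwise stable, maximizes total welfare, and is strategy proof for every agent. When one side is indifferent, we recover the URC mechanisms.

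The choice of the most even outcome has precedents. It describes the uniform rule itself (Schummer and Thomson, 1997 [15]), and it is used for flows in [7]. It breaks ties among welfare maximizers in budget aggregation (Freeman, Pennock, Peters, and Wortman Vaughan, 2021 [8]) and in the quadratic programming mechanism of [11], which is the closest to ours. What is new is that both sides report, and that stability comes together with their incentives.

We then "characterize" the markets where this is possible. Two disjoint odd cycles joined by an edge make strategy proofness incompatible with welfare maximization (Theorem 4.1). For markets in which every agent has a twin, the two are therefore compatible exactly when the market is bipartite (Theorem 4.2). With five or more roommates, Pareto efficiency and strategy proofness also exclude anonymity, provided the mechanism is individually rational, frugal and consistent (Theorem 4.3 and Corollary 4.4). Here ideal lotteries differ from dichotomous preferences, for which fair, efficient and strategy proof mechanisms exist on all graphs (Roth, Sönmez, and Ünver, 2005 [14]).

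Section 2 gives the model, and Section 3 defines TUR mechanisms. Section 4 treats markets that are not bipartite. Section 5 shows that two natural strengthenings of stability are not available, and Section 6 concludes. The proofs are in the Appendix.

## 2 Model

A **market** is a graph $G=(N,E)$. Its $n$ vertices are the agents, and its edges are the pairs that can be matched. The graph is public, so an agent cannot veto a particular partner. The **marriage problem** is the case of a complete bipartite graph, and the **roommate problem** is the case of a complete graph.

A *fractional matching* is a symmetric nonnegative matrix $P=[p_{ij}]_{i,j\in N}$ with unit row sums, such that $p_{ij}=0$ whenever $i\ne j$ and $ij\notin E$. Row $p_i$ is the allocation of agent $i$, and $p_{ii}$ is his chance of being single. The entries $p_e$ on the edges determine $P$; when we change them, the diagonal adjusts. The *size* of $P$ is $|P|=\sum_{e\in E}p_e$. A *matching* is a fractional matching with entries in $\{0,1\}$, and a **random matching** is a convex combination of matchings.

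**Lemma 2.1.** *A fractional matching $P$ is a random matching if $G$ is bipartite, and also if $p_{ii}\ge 1/2$ for all $i$.*

**Proof.** See Appendix 7.1. □

A **profile** $c$ gives each agent an ideal lottery $c_i\in\Delta(N)$, where $c_{ii}$ is his ideal chance of being single. An ideal lottery may put weight on partners he cannot have. Agent $i$ prefers lotteries with smaller distance $\mathbf d(c_i,p)=\sum_j|c_{ij}-p_j|$. Equivalently, he maximizes his *welfare*

$$u_i(p)=\sum_{j\in N}\min(c_{ij},p_j)=1-\sum_{j\in N}(p_j-c_{ij})^+=1-\tfrac12\mathbf d(c_i,p).\tag{1}$$

Agent $i$ has a *shortage* at $j$ if $p_{ij}<c_{ij}$, and a *surplus* at $j$ if $p_{ij}>c_{ij}$. An agent with a shortage always has a surplus somewhere else. He has *spare time* if $p_{ii}>c_{ii}$, and he is *absent* if $c_{ii}=1$. For an edge $e=ij$, we write

$$l_e=\min(c_{ij},c_{ji}),\qquad h_e=\max(c_{ij},c_{ji}).$$

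A **mechanism** $\mu$ assigns a random matching to each profile. It has a property of random matchings if all its outcomes do.

- **Strategy Proofness:** for every profile $c$, agent $i$ and report $c_i'$, we have $u_i(\mu_i(c))\ge u_i(\mu_i(c_i',c_{-i}))$, where $u_i$ is computed from $c_i$.

### 2.1 Efficiency

A random matching is (Pareto) **efficient** if no random matching makes someone better off and nobody worse off. It is **utilitarian** if it maximizes total welfare

$$W(P)=\sum_{i\in N}u_i(p_i)=\sum_{i\in N}\min(c_{ii},p_{ii})+\sum_{e\in E}\big[\min(l_e,p_e)+\min(h_e,p_e)\big].\tag{2}$$

By (1), this is the same as minimizing the sum of the distances. The two notions coincide in the one-sided model ([12, Proposition 2.2] and [11, Lemma 1]). Here the second is stronger, and we treat both.

### 2.2 Stability

Let $B$ be a single agent or an edge. We say that $B$ *blocks* $P$ if there is a random matching $Q$ that every member of $B$ strictly prefers, with $q_e\le p_e$ for every edge $e\neq B$. So the members may cut back their other partnerships, and a pair may meet more often.

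A random matching is **individually rational** if no agent blocks it. It is (pairwise) **stable** if no agent and no pair blocks it.

**Lemma 2.2.** *A random matching $P$ is individually rational if and only if $p_{ii}\ge c_{ii}$ for all $i$. It is stable if and only if, in addition, $p_e\ge l_e$ for all $e\in E$.*

**Proof.** See Appendix 7.1. □

### 2.3 Frugality and Consistency

A random matching is **frugal** if $p_e\le h_e$ for every edge $e$.

Consistency asks that removing a settled part of the problem leave the rest unchanged (see Thomson, 1994 [17], for the uniform rule). We use a weak form, which applies only to a pair whose demand is exactly met.

Let $P=\mu(c)$ and $p_{ij}=h_{ij}$ for an edge $ij$. A profile $c'$ is obtained by *settling* $ij$ if

$$c'_{ij}=c'_{ji}=0,\qquad c'_{ii}=c_{ii}+p_{ij},\qquad c'_{jj}=c_{jj}+p_{ij},$$

and all other entries are unchanged, except possibly the weights that $i$ and $j$ put on agents who are absent at $c$. In other words, the pair arranges its meetings outside the mechanism.

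- **Consistency:** whenever $c'$ is obtained from $c$ by settling $ij$, the outcomes $\mu(c')$ and $\mu(c)$ agree on all edges other than $ij$.

### 2.4 Anonymity and Envy Freeness

- **Anonymity:** if a profile is relabeled by an automorphism $H$ of $G$, then $H(i)$ obtains the welfare that $i$ had before.

In a marriage problem with equal sides, this includes exchanging the two sides.

A stable mechanism must favor an agent who is wanted over one who is not, so we compare only agents who are equally wanted. Agents $i,j$ are *peers* at $c$ if exchanging them is an automorphism of $G$ and $c_{ki}=c_{kj}$ for all $k\ne i,j$. Let $\hat p_j$ be $p_j$ with coordinates $i$ and $j$ exchanged.

- **Envy Freeness among peers:** $u_i(p_i)\ge u_i(\hat p_j)$ whenever $i$ and $j$ are peers.

## 3 Two-Sided Uniform Rules

In this section $G$ is bipartite. Let $\mathcal S(c)$ be the set of stable and frugal random matchings. By Lemmas 2.1 and 2.2, it consists of the fractional matchings with

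$$l_e\le p_e\le h_e\quad(e\in E),\qquad p_{ii}\ge c_{ii}\quad(i\in N).\tag{3}$$

This polytope is nonempty, since we can take $p_e=l_e$ for all $e$. A **TUR mechanism** operates as follows.

- **Phase 1.** Among the elements of $\mathcal S(c)$ of largest size, let $X(c)=[x_{ij}]$ be the one that minimizes $\sum_{e\in E}x_e^2$.
- **Phase 2.** Return any individually rational random matching $P$ with $p_e\ge x_e$ for all $e\in E$.

Phase 1 is a linear program followed by a strictly convex quadratic program, so $X(c)$ is unique. The choice in phase 2 may depend on the reports in an arbitrary way. The **plain** TUR mechanism returns $X(c)$ itself.

**Proposition 3.1.** *$X(c)$ is utilitarian, and every TUR mechanism gives each agent the same welfare as $X(c)$.*

**Proof.** See Appendix 7.2. □

The uniform rule compares each peak with a common level. Phase 1 does the same with two peaks.

**Proposition 3.2.** *For every profile there are a number $\Lambda$ and levels $\lambda_i\le\Lambda$, with $\lambda_i=\Lambda$ for every agent who has spare time at $X(c)$, such that*

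$$x_{ij}=\operatorname{median}(c_{ij},\ c_{ji},\ \lambda_i+\lambda_j)\qquad\text{for all } ij\in E.$$

**Proof.** See Appendix 7.2. □

**Example 3.3.** For the programmers of the introduction, the chances of the pairs must satisfy

$$x_{1a}\in[0.2,1],\quad x_{2a}\in[0.6,0.8],\quad x_{1b}\in[0,0.7],\quad x_{2b}\in[0.1,0.4].$$

Junior $a$ can be matched with probability at most $1$, and junior $b$ with probability at most $0.8$. The most even way to use these amounts is $x_{2a}=0.6$ and $x_{1a}=x_{1b}=x_{2b}=0.4$. It respects the seniors' limits, so it is $X(c)$. All levels can be taken equal to $0.2$.

**Theorem 3.4.** *In every bipartite market, every TUR mechanism is stable, utilitarian, strategy proof, anonymous, and envy free among peers. The plain TUR mechanism is also frugal and consistent.*

The proof of strategy proofness has three steps.

*Step 1.* We split the effect of a misreport into elementary pieces. An **exchange** is a symmetric matrix in which each row is either zero or consists of one $+1$, one $-1$, and zeros. The following lemma is a form of the standard decomposition of a circulation into cycles [2].

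**Lemma 3.5.** *Let $X,Y$ be fractional matchings of a bipartite market. Then $Y-X=\sum_r\gamma_rZ^r$, where each $\gamma_r>0$, each $Z^r$ is an exchange, and every nonzero entry of $Z^r$ has the same sign as the corresponding entry of $Y-X$.*

*Step 2.* If the misreport is profitable, one of these exchanges moves probability from a surplus of the manipulator to one of his shortages.

*Step 3.* This exchange is feasible at the true profile, because it moves him toward his own ideal. Its reverse is feasible at the false profile, because it moves toward the ideals of his partners, which he cannot alter. Phase 1 cannot reject both moves. A variation of the argument covers gains that arise in phase 2.

**Proof of Lemma 3.5 and Theorem 3.4.** See Appendix 7.2. □

### 3.1 Two Special Cases

*Everybody must be matched.* Consider a marriage problem with equal sides and $c_{ii}=0$ for all $i$. After phase 1, the two sides have the same total spare time, so phase 2 can match all of it. Theorem 3.4 thus gives a stable, utilitarian and strategy proof mechanism whose outcomes are bistochastic matrices, as in [12].

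*One side is indifferent.* Represent each object of [12] by an agent who puts all his weight on one additional absent agent. Then (3) reduces to $0\le x_{ia}\le c_{ia}$ and $\sum_ix_{ia}\le1$ for each object $a$. Phase 1 separates across objects. It meets all demands for an object that is not in excess demand, and otherwise applies the uniform rule. Hence, on these profiles, the URC mechanisms of [12] and the water filling mechanism of [11] are TUR mechanisms.

## 4 Characterizing the Markets

A profile is **part-time** if $c_{ii}\ge1/2$ for all $i$. On such profiles a stable random matching exists in every market, by Lemmas 2.1 and 2.2. Theorems 4.1 and 4.3 below use only part-time profiles, and neither assumes pairwise stability.

### 4.1 Utilitarian Mechanisms

**Theorem 4.1.** *If $G$ contains two vertex-disjoint odd cycles joined by an edge, then no mechanism is both strategy proof and utilitarian. In particular, there is none for the roommate problem with $n\ge6$.*

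**Proof.** See Appendix 7.3. □

A *twin* of an agent is another agent with the same set of neighbors. For example, every agent has a twin if feasible pairs are determined by occupations, colleagues of the same occupation are never paired, and each occupation has at least two members.

**Theorem 4.2.** *For every market, (a) and (b) are equivalent. If every agent has a twin, they are also equivalent to (c).*

*(a) $G$ is bipartite.*

*(b) There is a stable, efficient and strategy proof mechanism.*

*(c) There is a utilitarian and strategy proof mechanism.*

**Proof.** See Appendix 7.3. □

The implication from (b) to (a) is elementary: on an odd cycle, a stable random matching need not exist. It parallels the result of Abeledo and Isaak, 1991 [1], for strict rankings. The other implications rest on Theorems 3.4 and 4.1.

### 4.2 Efficient Mechanisms for Roommates

We now ask only for Pareto efficiency. Fix three distinct roommates $i,j,o$, and let $o$ be absent throughout.

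We write $[T;\ a:x,\ b:y,\dots]$ for the ideal lottery of an agent who wants to be single with probability $1-T$, *demands* the listed chances, and puts the rest of $T$ on $o$. We call $T$ his *availability*. An agent who reports $[s]$ demands nothing, and behaves like an object with supply $s$.

The **contest** $(a,s)$ is the profile where $i$ and $j$ both report $[s;\ a:s]$, agent $a$ reports $[s]$, and everyone else is absent. The uniform rule would give $s/2$ to each contestant.

**Theorem 4.3.** *Let $\mu$ be a strategy proof, efficient, individually rational, frugal and consistent mechanism for the roommate problem with $n\ge5$. Then one of the agents $i,j$ receives the whole supply in every contest $(a,s)$ with $a\notin\{i,j,o\}$ and $0<s\le1/8$.*

The contestants are peers and make symmetric reports, so we obtain the following.

**Corollary 4.4.** *No mechanism satisfying the assumptions of Theorem 4.3 is anonymous, and none is envy free among peers.*

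In the marriage problem, the plain TUR mechanism has all seven properties. The difference is that a roommate can be both the rival of $j$ and a possible partner of $j$. By pretending to want one of $j$'s partners, he can leave $j$ with free time, and then take that time himself.

For the proof, fix distinct agents $a,b\notin\{i,j,o\}$ and supplies $s_a,s_b\in(0,1/8]$. All agents other than $i,j,a,b$ are absent. Put

$$\sigma=s_a+s_b,\qquad J=[\sigma;\ a:s_a,\ b:s_b].$$

Let $f_a$ and $f_b$ be the chances that $i$ receives in the contests $(a,s_a)$ and $(b,s_b)$. In the *double contest*, $i$ and $j$ both report $J$, while $a$ and $b$ report $[s_a]$ and $[s_b]$. Let $t$ be the total $p_{ia}+p_{ib}$ that $i$ receives there.

*Step 1.* Unused availability has no effect.

**Lemma 4.5.** *In each of these three profiles, $i$ and $j$ together receive the whole supply. Their totals do not change if their availabilities are raised to any values at most $1/2$.*

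*Step 2.* Consistency bounds what $i$ can take from $j$.

**Lemma 4.6.** *Let $j,a,b$ report $J,[s_a],[s_b]$. Then every report of $i$ with availability $2\sigma$ gives $p_{ia}\le f_a$ and $p_{ib}\le f_b$.*

*Step 3.* Agent $i$ can reach both bounds, and can also claim the time that this frees for $j$.

**Lemma 4.7.** *We have $t=f_a+f_b$. In the setting of Lemma 4.6, for $0\le\kappa<t$, the report $I_\kappa=[2\sigma;\ j:\kappa,\ a:s_a,\ b:s_b]$ gives $p_{ij}=\kappa$ and $p_{ib}=f_b$.*

*Step 4.* An agent $i$ who wants only $j$ and $b$ then gains by a false demand for $a$, unless $f_a=0$ or $f_b=s_b$.

**Proof of Lemmas 4.5–4.7 and Theorem 4.3.** See Appendix 7.3. □

## 5 Logical Relationship between Properties

A blocking pair needs two strict gains, and we have not allowed larger groups to block. Theorem 3.4 fails if either feature is changed.

**Proposition 5.1.**

*i) In the marriage problem with two agents on each side, no individually rational and strategy proof mechanism guarantees that nobody has a shortage at a feasible partner who has spare time.*

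*ii) With four agents on each side, there is a profile at which four agents all strictly prefer a random matching among themselves to every utilitarian random matching. Under any stable and utilitarian mechanism, they all gain from a joint misreport.*

**Proof.** See Appendix 7.4. □

Efficiency cannot be dropped from the negative results. On part-time profiles of any market, the mechanism $p_e=l_e$ is stable, frugal, consistent and anonymous. It is also strategy proof: no report gives $i$ more than $c_{ji}$ of partner $j$, and the truth gives him all that he wants of this amount.

Table 1 shows which combinations of properties can be achieved.

| Properties | Marriage | Roommates |
|---|---|---|
| Stable | Yes | No for $n\ge3$ |
| Strategy proof and utilitarian | Yes | No for $n\ge6$ |
| Strategy proof, efficient, individually rational, frugal, consistent, and either anonymous or envy free among peers | Yes | No for $n\ge5$ |
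| All of the above together | Yes | No for $n\ge3$ |

*Table 1: Markets and properties.*

The following questions remain open.

- Does Corollary 4.4 hold without frugality and consistency?
- Is there a strategy proof marriage mechanism that no coalition can block? By Proposition 5.1, it could not be utilitarian.
- Which markets without twins admit a utilitarian and strategy proof mechanism?

## 6 Concluding Remarks and Further Works

Under the $\ell^1$ distance, the uniform rule for dividing chances extends to markets where both sides have ideal lotteries. The extension is pairwise stable and utilitarian, and neither side has to be favored in order to obtain truthful reports. For roommates, strategy proofness conflicts with welfare maximization. Under the assumptions of Theorem 4.3, it also conflicts with efficiency and fairness taken together.

We have characterized markets rather than mechanisms. A natural next step is to describe all stable, efficient and strategy proof marriage mechanisms up to welfare equivalence. Another is to study two-sided markets with the ideal Markov chains proposed in [12].

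## 7 Appendix

Throughout, $\varepsilon>0$ is sufficiently small.

### 7.1 Proofs for Section 2

**Proof of Lemma 2.1.** The bipartite case is the Birkhoff–von Neumann theorem: a nonnegative matrix with row and column sums at most one is a convex combination of $0$–$1$ matrices with the same property.

In the second case, take the edges one at a time. Give edge $e$ a finite union of intervals $T_e\subseteq[0,1]$ of length $p_e$, disjoint from the sets already given to adjacent edges. This is possible because those sets have total length at most $2(1/2-p_e)\le1-p_e$. For $\theta$ uniform on $[0,1]$, the set $\{e:\theta\in T_e\}$ is a matching, and it contains $e$ with probability $p_e$. □

**Proof of Lemma 2.2.** If $p_{ii}\ge c_{ii}$, the welfare of $i$ can rise only by raising an edge $ij$ at which he has a shortage. So he cannot block alone. If all agents satisfy this inequality, a blocking pair must have $p_{ij}<l_{ij}$. This proves sufficiency.

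For necessity, fix a lottery over matchings that yields $P$. If $p_{ii}<c_{ii}$, then $i$ has a surplus at some $a\neq i$. Take a matching in the support that contains $ia$, and move probability $\varepsilon$ from it to the same matching without $ia$. Then $i$ gains, so he blocks.

If $p_{ij}<l_{ij}$, then $i$ has a surplus at some $a\ne j$, possibly $a=i$. Take a matching in the support that assigns $a$ to $i$. Modify it by matching $i$ with $j$ and leaving their former partners single, and move probability $\varepsilon$ to the modified matching. Agent $i$ gains $\varepsilon$. Agent $j$ gains $\varepsilon$ at one coordinate and loses at most $\varepsilon$ at another.

The same construction from the side of $j$ gives a second random matching. By concavity of welfare, both agents strictly prefer the average of the two to $P$. □

### 7.2 Proofs for Section 3

By Lemma 2.1, all fractional matchings in this subsection are random matchings.

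**Proof of Proposition 3.1.** Among the utilitarian random matchings, let $Q$ have the smallest size. We show that $Q\in\mathcal S(c)$.

- If $q_e>h_e$, lowering $q_e$ by $\varepsilon$ hurts nobody and reduces the size.
- If $q_{ii}<c_{ii}$, then $i$ has a surplus at some $a\ne i$. Lowering $q_{ia}$ by $\varepsilon$ gives $i$ a gain of $\varepsilon$, costs $a$ at most $\varepsilon$, and reduces the size.
- If $q_{ij}<l_{ij}$, let $i$ have a surplus at $a$ and $j$ a surplus at $b$. Raise $q_{ij}$ by $\varepsilon$, lower $q_{ia}$ by $\varepsilon$ if $a\ne i$, and lower $q_{jb}$ by $\varepsilon$ if $b\ne j$. Agents $i$ and $j$ each gain $\varepsilon$, and each lowered edge costs its other member at most $\varepsilon$. If at most one edge is lowered, $W$ rises. If two are lowered, $W$ does not fall and the size falls.

Each case contradicts the choice of $Q$.

On $\mathcal S(c)$, formula (2) becomes $W(P)=\sum_ic_{ii}+\sum_el_e+|P|$. Hence $W(X(c))\ge W(Q)$, and $X(c)$ is utilitarian.

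Phase 2 only raises edges, and it keeps $p_{ii}\ge c_{ii}$, so nobody loses. Since $X(c)$ is utilitarian, nobody gains either. □

**Proof of Proposition 3.2.** Let $V$ be the largest size in $\mathcal S(c)$. The vector $(x_e)$ minimizes $\frac12\sum_ex_e^2$ over the box $\prod_e[l_e,h_e]$, subject to $\sum_ex_e\ge V$ and $\sum_{e\ni i}x_e\le1-c_{ii}$ for all $i$.

These constraints are affine, so they have Lagrange multipliers $2\Lambda\ge0$ and $y_i\ge0$, with $y_i=0$ if $i$ has spare time. Put $\lambda_i=\Lambda-y_i$. Then $x_{ij}$ minimizes $\frac12x^2-(\lambda_i+\lambda_j)x$ on $[l_{ij},h_{ij}]$, which is the median formula. □

**Proof of Lemma 3.5.** Let $D=Y-X$, and let $N_1,N_2$ be the two sides. Add a new vertex $\omega$, and regard each diagonal entry $d_{ii}$ as belonging to an edge $i\omega$.

Orient every edge that has a nonzero entry. At an agent of $N_1$, positive entries point outward and negative entries point inward. At an agent of $N_2$, the rule is reversed. The two rules agree on $E$ because $G$ is bipartite.

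Give each arc the absolute value of its entry as flow. The rows of $D$ sum to zero, so flow is conserved at every agent, and therefore also at $\omega$. A circulation is a positive combination of simple directed cycles: repeatedly find such a cycle and subtract its smallest flow.

For each cycle, let $Z^r$ contain the signs of the entries of $D$ that the cycle uses, and zeros elsewhere. A simple cycle enters and leaves each of its agents exactly once, so $Z^r$ is an exchange. □

**Proof of Theorem 3.4.** Every outcome is stable by Lemma 2.2 and utilitarian by Proposition 3.1.

*Proof of Strategy Proofness.* Let $c'=(c_i',c_{-i})$, $X=X(c)$ and $X'=X(c')$. Let $P'$ be the final outcome at $c'$.

Define $Y$ to agree with $P'$ on the edges at $i$, and with $X'$ on all other edges. Since $x'_e\le y_e\le p'_e$ on every edge, $Y$ is a fractional matching, $y_i=p'_i$, and

$$x'_{kk}\ge y_{kk}\ge c'_{kk}\qquad\text{for all }k\in N.\tag{4}$$

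Suppose the misreport is profitable. By Proposition 3.1, this means $u_i(y_i)>u_i(x_i)$. Considering each coordinate in (1) separately,

$$0<u_i(y_i)-u_i(x_i)\le\sum_{a:\,x_{ia}<c_{ia}}(y_{ia}-x_{ia})^+-\sum_{b:\,x_{ib}\le c_{ib}}(x_{ib}-y_{ib})^+.$$

Decompose $Y-X$ by Lemma 3.5. As the signs agree, the right side is a sum of contributions from the exchanges. An exchange whose row $i$ has $+1$ at $a$ and $-1$ at $b$ contributes

$$\gamma_r\big(\mathbf 1[x_{ia}<c_{ia}]-\mathbf 1[x_{ib}\le c_{ib}]\big).$$

Some contribution is positive. So the decomposition contains an exchange $Z$ with $z_{ia}=1$ and $z_{ib}=-1$, where $i$ has a shortage at $a$ and a surplus at $b$ under $X$. By (3), we have $a\ne i$ and

$$c_{ai}\le x_{ia}<c_{ia},\qquad\text{and, if }b\ne i,\quad c_{ib}<x_{ib}\le c_{bi}.\tag{5}$$

Let $\zeta=\sum_{e\in E}z_e$.

We first check that $X+\varepsilon Z\in\mathcal S(c)$. Each constraint in (3) confines one entry to an interval. Outside row and column $i$, both $X$ and $Y$ satisfy these constraints, and each entry of $X+\varepsilon Z$ lies between theirs. In row $i$, the two changed entries move toward $c_i$. Since $X$ has the largest size in $\mathcal S(c)$, it follows that

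$$\zeta\le0.\tag{6}$$

Next we compare $X'-\varepsilon Z$ with the constraints of $\mathcal S(c')$.

- On an edge not containing $i$, its entry lies between $x_e$ and $x'_e$. The constraint on such an edge is the same at $c$ and $c'$, so it holds.
- For $k\ne i$, (4) gives $x'_{kk}-\varepsilon z_{kk}\ge y_{kk}-\varepsilon z_{kk}\ge\min(x_{kk},y_{kk})\ge c_{kk}$. The diagonal entry of $i$ does not fall, because $a\ne i$.
- If $b\ne i$, then $x'_{ib}\le y_{ib}<x_{ib}\le c_{bi}$ by (5). Raising $x'_{ib}$ moves it toward $c_{bi}$, so it stays between $c'_{ib}$ and $c_{bi}$.

Only the edge $ia$ remains, and there are two cases.

*Case 1: $y_{ia}=x'_{ia}$.* Then $x'_{ia}>x_{ia}\ge c_{ai}$, so lowering $x'_{ia}$ moves it toward $c_{ai}$. Thus $X'-\varepsilon Z\in\mathcal S(c')$. Since $X'$ has the largest size there, $\zeta\ge0$, and (6) gives $\zeta=0$.

Both perturbed matrices therefore have the largest size at their profiles. As $X$ and $X'$ minimize the sum of squares,

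$$\sum_{e\in E}x_ez_e\ \ge\ 0\ \ge\ \sum_{e\in E}x'_ez_e.$$

But $(x'_e-x_e)z_e>0$ on every edge with $z_e\neq0$, and $ia$ is such an edge. This is a contradiction.

*Case 2: $y_{ia}>x'_{ia}$.* The edge $ia$ was raised in phase 2, so $i$ and $a$ both have spare time at $X'$ with respect to $c'$. Subtract $\varepsilon z_e$ from $x'_e$ on every edge except $ia$.

The diagonal constraints of $i$ and $a$ hold because of their spare time. The edge $ia$ is unchanged, and all other constraints were checked above. The result lies in $\mathcal S(c')$, and its size is $|X'|+\varepsilon(1-\zeta)$. By (6) this exceeds $|X'|$, a contradiction.

*Proof of Anonymity.* The constraints and objectives of phase 1 are preserved by relabeling with an automorphism, and the solution is unique. By Proposition 3.1, phase 2 does not affect welfare.

*Proof of Envy Freeness.* Let $i,j$ be peers, let $X=X(c)$, and let $P$ be the outcome. If $i$ and $j$ are adjacent, they have no other neighbors, since $G$ has no triangle. Then $\hat p_j=p_i$. So assume they are not adjacent, and suppose $u_i(\hat p_j)>u_i(p_i)=u_i(x_i)$.

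The first expression in (1) gives a common neighbor $a$ with $x_{ia}<c_{ia}$ and $x_{ia}<p_{ja}$. The second gives a coordinate $b$ with $x_{ib}>c_{ib}$ and $x_{ib}>\hat p_{jb}$. Either $b=i$, or $b$ is a common neighbor and

$$x_{jb}\le p_{jb}<x_{ib}\le c_{bi}=c_{bj}.$$

Raise $x_{ia}$ by $\varepsilon$ and, if $b\ne i$, move $\varepsilon$ from the edge $ib$ to the edge $jb$.

If $p_{ja}>x_{ja}$, then $j$ and $a$ have spare time at $X$. The new matrix lies in $\mathcal S(c)$ and has a larger size, which is impossible.

Otherwise $x_{ja}=p_{ja}>x_{ia}\ge c_{ai}=c_{aj}$, and we also lower $x_{ja}$ by $\varepsilon$. The new matrix lies in $\mathcal S(c)$ and has the same size as $X$. Each transfer goes from a larger entry to a smaller one, so the sum of squares falls. This is also impossible.

*Proof of Frugality and Consistency.* The plain mechanism is frugal by (3). Let $c'$ be obtained by settling $ij$. Weights on absent agents do not affect $\mathcal S$, since (3) forces all edges at an absent agent to be zero.

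Hence setting the edge $ij$ to zero is a bijection from $\{P\in\mathcal S(c):p_{ij}=x_{ij}\}$ onto $\mathcal S(c')$. It changes the size and the sum of squares by constants, so it maps $X(c)$ to $X(c')$. □

### 7.3 Proofs for Section 4

**Proof of Theorem 4.1.** Since $|P|=\frac12\sum_v(1-p_{vv})$, formula (2) gives

$$W(P)\le\sum_{v\in N}\Big[\min(c_{vv},p_{vv})+\frac{1-p_{vv}}2\Big]+\sum_{e\in E}l_e\le\sum_{v\in N}\frac{1+c_{vv}}2+\sum_{e\in E}l_e.$$

Equality holds throughout if and only if

$$p_{vv}=c_{vv}\ \text{ for all }v,\qquad l_e\le p_e\le h_e\ \text{ for all }e.\tag{7}$$

So, if some random matching satisfies (7), every utilitarian one does.

Let the two cycles be $i,a_1,\dots,a_{2k}$ and $j,b_1,\dots,b_{2m}$, with $ij\in E$. We measure chances in units of $1/16$. Agents outside the cycles are absent, and every agent on them wants to be single for $8$ units. Each $a_r$ and each $b_r$ puts his other $8$ units on the next agent of his cycle. For the other $8$ units of $i$ and $j$, consider

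$$c_i=(j:4,\ a_1:4),\qquad c_i'=(j:6,\ a_1:2),$$
$$c_j=(b_1:8),\qquad c_j'=(b_1:4,\ b_{2m}:4).$$

At each of the profiles $c$, $(c_i',c_{-i})$ and $(c_j',c_{-j})$, a solution of (7) uses only the cycle edges and $ij$. It matches every agent of the cycles for exactly $8$ units.

Put $y=p_{ij}$. Along the first cycle, starting from $i$, the entries alternate between some value $x$ and $8-x$. The cycle is odd, so both cycle edges at $i$ equal $x$, and hence $x=(8-y)/2$. The same holds in the second cycle. The bounds in (7) then amount to the following.

| Profile | Solutions of (7) |
|---|---|
| $c$ | $0\le y\le4$ |
| $(c_j',c_{-j})$ | $y=0$ |
| $(c_i',c_{-i})$ | $4\le y\le6$ |

All these solutions are random matchings by Lemma 2.1, so a utilitarian mechanism must select among them. Apart from the $8$ units of single time, the true welfare of $j$ is $(8-y)/2$, and that of $i$ is $\min(y,4)+(8-y)/2$.

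Agent $j$ can obtain $4$ by reporting $c_j'$, so strategy proofness forces $y=0$ at $c$. Then $i$ obtains $4$ at $c$, and at least $5$ by reporting $c_i'$. This is a contradiction. □

**Proof of Theorem 4.2.** Theorem 3.4 shows that (a) implies (b) and (c). Suppose that $G$ is not bipartite, and let $C$ be a shortest odd cycle, of length $2k+1$.

Let every agent of $C$ want each of his two neighbors on $C$ with probability $1/2$. By Lemma 2.2, stability requires a total chance of at least $k+1/2$ on the edges of $C$. A matching contains at most $k$ of these edges, so no stable random matching exists, and (b) fails.

Now let each agent $v$ have a twin $v'$. The cycle $C$ is odd and has no chord, so its vertices have pairwise different sets of neighbors. Their twins are therefore distinct and lie outside $C$. If $uv$ is an edge of $C$, then $u'v$ and $u'v'$ are edges of $G$. The twins thus form a second odd cycle, disjoint from $C$ and joined to it by an edge. By Theorem 4.1, (c) fails. □

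In the rest of this subsection, $\mu$ satisfies the assumptions of Theorem 4.3. All availabilities are at most $1/2$, so Lemma 2.1 applies to every modification below. We use two observations.

First, efficiency implies:

$$\text{if }k\text{ has a shortage at }k'\ne k,\text{ then }k\text{ and }k'\text{ do not both have spare time.}\tag{8}$$

Otherwise, raising $p_{kk'}$ would help $k$ and hurt nobody.

Second, suppose that an agent $k$ with true availability $T$ is matched with probability at most $T$. His welfare is then $1-T$ plus his *gain* $\sum_{k'\ne k}\min(c_{kk'},p_{kk'})$. Every misreport below keeps him within his true availability, so it suffices to compare gains.

**Proof of Lemma 4.5.** Consider any of these profiles, with or without raised availabilities. By frugality, neither contestant receives more of any partner than he demands. If part of the supply of a contested agent were unused, $i$ would have a shortage at that agent, and both would have spare time. This contradicts (8).

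Consider two reports of one contestant that differ only in availability. Whichever is true, his gain from either report is the total chance he receives. Strategy proofness in both directions makes the two totals equal. The other contestant receives the rest of the supply, so his total is also unchanged. Now change the two availabilities one at a time. □

**Proof of Lemma 4.6.** Let $i$ report $[2\sigma;\ b:s_b]$. By frugality and individual rationality, only $ja$, $jb$ and $ib$ can have positive chance. If $p_{ja}<s_a$, then both $j$ and $a$ have spare time. So (8) gives $p_{ja}=s_a=h_{ja}$.

Settling $ja$ makes $a$ absent and turns the report of $j$ into $[s_b;\ b:s_b]$. This is the contest $(b,s_b)$ with a larger availability for $i$. By consistency and Lemma 4.5, $p_{ib}=f_b$.

Suppose this report is the true ideal of $i$. His gain from any report with availability $2\sigma$ is then the chance of $b$ that he receives. Strategy proofness bounds this chance by $f_b$. The argument for $a$ is the same. □

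**Proof of Lemma 4.7.** Let $0\le\kappa<t$, and note that $t\le\sigma$. Let $i$ report $I_\kappa$.

First let $j$ report $J_\kappa=[\sigma+\kappa;\ i:\kappa,\ a:s_a,\ b:s_b]$. Frugality and (8) give $p_{ij}=\kappa$. Settling $ij$ produces the double contest with a larger availability for $i$. By consistency and Lemma 4.5, the gain of $j$ before settling is $\kappa+\sigma-t$.

Next let $j$ report $J$, and put $\tau=p_{ja}+p_{jb}$. Agent $i$ has spare time, because $\kappa+\sigma<2\sigma$. So (8) gives

$$p_{ij}=\min(\kappa,\sigma-\tau),\qquad p_{ia}+p_{ib}=\sigma-\tau.$$

If the true ideal of $j$ is $J_\kappa$, his gain from reporting $J$ is $\min(\kappa+\tau,\sigma)$. Strategy proofness requires

$$\min(\kappa+\tau,\sigma)\le\kappa+\sigma-t<\sigma.$$

Hence $\kappa+\tau<\sigma$ and $\tau\le\sigma-t$. That is,

$$p_{ij}=\kappa,\qquad p_{ia}+p_{ib}\ge t.\tag{9}$$

Together with Lemma 4.6, this gives $t\le f_a+f_b$, an inequality that also holds when $t=0$. Exchanging the roles of $i$ and $j$ gives $\sigma-t\le(s_a-f_a)+(s_b-f_b)$. Thus $t=f_a+f_b$. Now (9) and Lemma 4.6 force $p_{ib}=f_b$. □

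**Proof of Theorem 4.3.** We first prove

$$f_b<s_b\quad\Longrightarrow\quad f_a=0.\tag{10}$$

Assume $f_b<s_b$. Let $j,a,b$ report $J,[s_a],[s_b]$, and let $i$ truthfully report $[2\sigma;\ j:\sigma,\ b:s_b]$. By frugality, $p_{ia}=0$ and $i$ has spare time. By Lemma 4.6, $p_{ib}\le f_b<s_b$. So (8) shows that $b$ has no spare time, and

$$p_{jb}=s_b-p_{ib}>0.$$

Suppose $p_{ja}<s_a$, so that $a$ has spare time. Lower $p_{jb}$ by $\varepsilon$, and raise $p_{ja}$ and $p_{ib}$ by $\varepsilon$. Agent $i$ gains and nobody loses, contrary to efficiency. Hence $p_{ja}=s_a$.

Individual rationality for $j$ now gives

$$p_{ij}\le\sigma-s_a-(s_b-p_{ib})=p_{ib}.$$

The truthful gain of $i$ is therefore at most $2f_b$.

If $f_a>0$, choose $\kappa$ with $f_b<\kappa<f_a+f_b$. By Lemma 4.7, the report $I_\kappa$ gives $i$ the gain $\kappa+f_b>2f_b$. This contradicts strategy proofness, and (10) follows.

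Implication (10) holds for all distinct $a,b\notin\{i,j,o\}$ and all supplies in $(0,1/8]$. Suppose $i$ fails to receive the whole supply in some contest for an agent $b$. Then he receives nothing in any contest for an agent $a\ne b$, and such an agent exists because $n\ge5$. Applying (10) with $a$ and $b$ exchanged, he also receives nothing in any contest for $b$. By Lemma 4.5, $j$ then receives the whole supply in all these contests. □

### 7.4 Proofs for Section 5

**Proof of Proposition 5.1.** In both parts, let $1$ want only $a$, let $a$ want only $2$, let $2$ want only $b$, and let $b$ want only $1$.

i) Since $p_{1a}+p_{2a}\le1$, one of the four agents has welfare at most $1/2$. By cyclic symmetry we may call him agent $1$.

Let him report $a$ with probability $3/4$ and being single with probability $1/4$. By individual rationality the size of the outcome is at most $7/4$, so $a$ or $b$ has spare time. If $b$ has spare time, then $p_{2b}<1$, so $2$ has a shortage at $b$ and the guarantee fails. Thus $a$ has spare time, and the guarantee gives $p_{1a}\ge3/4$. The misreport is profitable.

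ii) Add agents $3,4$ to the first side and $a',b'$ to the second. Let $3$ want only $a$, let $4$ want only $b$, let $a'$ want only $1$, and let $b'$ want only $2$.

No wish is mutual, so $W$ is the total chance of the eight wanted pairs. Each of these pairs contains one of $1,2,a,b$, and each pair of the cycle contains two of them. Hence

$$W(P)\le4-(p_{1a}+p_{2a}+p_{2b}+p_{1b}).$$

The matching $\{3a,4b,1a',2b'\}$ attains $W=4$. Every utilitarian random matching therefore gives welfare zero to $1,2,a,b$.

On their own, these four agents obtain $1/2$ each by giving chance $1/2$ to every pair of the cycle. If they jointly report these allocations as their ideal lotteries, Lemma 2.2 forces a stable mechanism to grant them. □
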